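\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\begin{document}

\title{Active Search with Switching Costs:\\ A Proof of Optimality by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Active Sequential Hypothesis Testing (ASHT), a controller decides both what to observe and when to stop. Vaidhiyan and Sundaresan \cite{VS} proved that their {\it Sluggish Procedure A}, a slowly switching form of Chernoff's test, is asymptotically optimal when changes of action are charged. We give a short, self-contained proof of their theorem. The delay is bounded by one martingale maximal inequality and a count of how often each hypothesis can be the most likely one. The proof needs only that the relative entropies be finite and that every two hypotheses be distinguishable. It also gives the exact growth rate of the cost for each value of the switching parameter.
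\end{abstract}

\section{Introduction}

Active Sequential Hypothesis Testing (ASHT) asks for the quickest reliable way to identify one of finitely many hypotheses when the law of each observation depends on an action chosen by the observer. Chernoff's {\it Procedure A} \cite{Che} finds the currently most likely hypothesis, which we call the {\it leader}, and draws the next action from the distribution best suited to confirming it. Chernoff showed that its expected delay is asymptotically optimal.

Redrawing the action at every step is expensive if changes of action have a price, as eye movements do in visual search. Vaidhiyan and Sundaresan \cite{VS} therefore proposed {\it Sluggish Procedure A}, which redraws only with probability $\eta$. Their main theorem says that this policy attains the optimal growth rate of delay plus switching cost, as first the error tolerance and then $\eta$ tend to zero.

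The difficulty lies in showing that sluggishness does not increase the delay to first order. The proof in \cite{VS}, a result presented again in \cite{VAS}, first gives an exponential tail bound for the last time at which the leader is wrong. It then splits each log-likelihood ratio into a martingale and a drift and bounds the deviations of each. For the drift it follows Nitinawarat and Veeravalli \cite{NV}, passing to an auxiliary measure under which the actions form a Markov chain, and applies Lezaud's concentration inequality \cite{Lez}.

Switching costs have since been studied for exponential families by Prabhu et al.\ \cite{PBGS} and for anomaly search by Lambez and Cohen \cite{LC}. Two works without switching costs are closest to the argument given here. Mukherjee et al.\ \cite{MTN} analyze Chernoff sampling in batches of fixed size, for bounded observations, through concentration and the last time at which the leader is wrong. Vershinin et al.\ \cite{VCG} analyze {\it Procedure A} with action-dependent sampling costs, for log-likelihood ratios with finite second moments. They split time according to the leader, as we do, and bound the expected time spent under wrong leaders. Their argument combines a martingale law of large numbers, an overshoot estimate, and an exponential tail bound obtained from a tilted martingale.

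\paragraph*{Our contribution}
We prove the theorem of \cite{VS} by looking at the process only when the action is redrawn. At those times the previous action is forgotten, so no Markov chain appears. A maximal inequality then shows that each log-likelihood ratio stays above a sum of nonnegative credits, one for each redraw, less a single integrable random variable. The rest is counting. A wrong hypothesis earns credit against itself whenever it leads, so it cannot lead often. The true hypothesis earns credit against all its rivals at nearly the optimal rate, so it cannot lead for long without stopping the test. One inequality gives both counts. No settling time, law of large numbers, or overshoot estimate is needed.

\section{The ASHT Problem with Switching Costs}

This section recalls the model of \cite{VS} and states the results. The counting argument is in the Appendix.

\subsection{The Model}

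\subsubsection{Description}
There are $M\ge2$ hypotheses $H_1,\dots,H_M$ and a finite action set $\mathcal A$. Write $\mathcal P(\mathcal A)$ for the distributions on $\mathcal A$, and $P_i$, $E_i$ for probability and expectation under $H_i$. Under $P_i$, given the past and the action $A_n=a$, the observation $X_n$ has density $q_i^a$. The log-likelihood ratios are
\[
Z_{ij}(n):=\sum_{l=1}^n\log\frac{q_i^{A_l}(X_l)}{q_j^{A_l}(X_l)} .
\]

A policy $\pi$ uses the past, and possibly independent randomization, either to select the next action or to stop with a decision $\delta$. Let $\tau=\tau(\pi)$ be the number of observations taken.\footnote{Counting the act of stopping as a further step changes none of the limits below.} We set $\delta=0$ if $\tau=\infty$. For $\alpha\in(0,1)^M$, put $\|\alpha\|:=\max_i\alpha_i$ and
\[
\Pi(\alpha):=\{\pi: P_i(\delta\ne i)\le\alpha_i\text{ for all }i\}.
\]
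With $D(\cdot\|\cdot)$ denoting relative entropy, define
\begin{align*}
D_{ij}(\lambda)&:=\sum_{a\in\mathcal A}\lambda(a)D(q_i^a\|q_j^a),\\
D_i&:=\max_{\lambda\in\mathcal P(\mathcal A)}\ \min_{j\ne i}D_{ij}(\lambda),
\end{align*}
and fix any maximizer $\lambda_i$.

\subsubsection{Assumptions}
The following are in force throughout.
\begin{itemize}
\item[(I$'$)] $D(q_i^a\|q_j^a)<\infty$ for all $i,j,a$.
\item[(IIa)] For all $i\ne j$, some action $a$ has $D(q_i^a\|q_j^a)>0$.
\end{itemize}
Both follow from the assumptions of the theorem in \cite{VS}. There, Assumption (I) asks for finite second moments of the one-step log-likelihood ratios, and Assumption (IIb) asks that $D_{ij}(\lambda_k)>0$ for all $i\ne j$ and all $k$.

We record two consequences. By (I$'$), the one-step log-likelihood ratios are integrable, and $q_i^a$ and $q_j^a$ have the same null sets. Hence, for any event $F\subset\{\tau<\infty\}$ determined at the time of stopping, summing over the values of $\tau$ gives
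\begin{equation}\label{eq:change}
E_i\big[e^{-Z_{ij}(\tau)}1_F\big]=P_j(F).
\end{equation}
By (IIa), the uniform distribution on $\mathcal A$ shows that every $D_k$ is positive. So for $k\ne i$ we have $D_{ki}(\lambda_k)\ge D_k>0$. Thus $\lambda_k$ gives positive weight to an action under which the laws for $H_i$ and $H_k$ differ, and
\begin{equation}\label{eq:self}
D_{ik}(\lambda_k)>0\qquad(k\ne i).
\end{equation}

\subsubsection{Costs}
A change from action $a$ to action $a'$ costs $g(a,a')\in[0,g_{\max}]$, where $g_{\max}<\infty$ and $g(a,a)=0$. The total cost is
\[
C(\pi):=\tau+\sum_{1\le n<\tau}g(A_n,A_{n+1}).
\]
We study $E_i[C(\pi)]$ over $\pi\in\Pi(\alpha)$ as $\|\alpha\|\to0$.

\subsection{Results on the Model}

\subsubsection{The converse}
The lower bound is due, in asymptotic form, to Chernoff \cite{Che}. We include the standard change of measure proof; compare \cite[Th.~1]{GK}.

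\begin{proposition}\label{prop:lower}
For every $\pi\in\Pi(\alpha)$ and every $i$,
\[
E_i[C(\pi)]\ge E_i[\tau]\ge
\frac{(1-\|\alpha\|)\,\big|\log\|\alpha\|\big|-\log2}{D_i}.
\]
\end{proposition}

\begin{IEEEproof}
Clearly $C(\pi)\ge\tau$, and we may assume $E_i[\tau]<\infty$. Write the expected number of uses of action $a$ as $\lambda(a)E_i[\tau]$ with $\lambda\in\mathcal P(\mathcal A)$. Choose $j\ne i$ with $D_{ij}(\lambda)\le D_i$. Conditioning each increment on the past and on its action gives
\[
E_i[Z_{ij}(\tau)]=D_{ij}(\lambda)E_i[\tau]\le D_iE_i[\tau].
\]
With $c:=|\log\|\alpha\||$, identity \eqref{eq:change} gives
\[
E_i\big[\exp\big(c1_{\{\delta=i\}}-Z_{ij}(\tau)\big)\big]
\le e^cP_j(\delta=i)+1\le2 .
\]
By Jensen's inequality, $E_i[Z_{ij}(\tau)]\ge cP_i(\delta=i)-\log2$. Finally, $P_i(\delta=i)\ge1-\|\alpha\|$.
\end{IEEEproof}

\subsubsection{Achievability}
The policy of \cite{VS} is as follows. The choice $\eta=1$ gives Chernoff's {\it Procedure A}.

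\smallskip
\noindent{\it Sluggish Procedure A}, $\pi_{SA}(L,\eta)$. Let $L>1$, $0<\eta\le1$ and $h:=\log((M-1)L)$. Let $U_2,U_3,\dots$ be independent Bernoulli($\eta$) coin tosses. The first action is arbitrary. After observation $n\ge1$:
\begin{itemize}
\item Select a leader $\theta(n)$ of maximum likelihood, breaking ties at random. Thus $Z_{\theta(n)j}(n)\ge0$ for all $j$.
\item If $Z_{\theta(n)j}(n)\ge h$ for all $j\ne\theta(n)$, stop with $\delta=\theta(n)$.
\item Otherwise, draw $A_{n+1}$ from $\lambda_{\theta(n)}$ if $U_{n+1}=1$, and keep $A_{n+1}=A_n$ if $U_{n+1}=0$.
\end{itemize}

\begin{proposition}\label{prop:error}
Under $\pi_{SA}(L,\eta)$, we have $P_i(\delta\ne i)\le1/L$ for every $i$.
\end{proposition}

The usual short proof is in Appendix~\ref{app:error}. To describe the delay, let
\[
T_k:=\#\{n:1\le n<\tau,\ \theta(n)=k\},
\]
so that $\tau=1+\sum_kT_k$.

\begin{thm}\label{thm:delay}
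Fix $i$ and $\eta$. Under $\pi_{SA}(L,\eta)$, the mean $E_i[\tau]$ is finite, $\sup_{L>1}E_i[T_k]<\infty$ for every $k\ne i$, and
\[
\limsup_{L\to\infty}\frac{E_i[\tau]}{\log L}\le\frac1{D_i}.
\]
\end{thm}

The proof occupies Appendices~\ref{app:llr} and~\ref{app:delay}.

As observed in \cite{VS}, a switch requires $U_{n+1}=1$, so the expected cost is at most $(1+\eta g_{\max})E_i[\tau]$. That is enough for optimality. The main theorem, however, is stated with a limit for each fixed $\eta$, and we show that this limit exists by computing it.

\begin{proposition}\label{prop:cost}
Let $\bar g_i:=\sum_{a,a'}\lambda_i(a)\lambda_i(a')g(a,a')$. Then
\[
\lim_{L\to\infty}\frac{E_i[C(\pi_{SA}(L,\eta))]}{\log L}
=\frac{1+\eta\bar g_i}{D_i}.
\]
\end{proposition}

\begin{IEEEproof}
Propositions \ref{prop:lower} and \ref{prop:error} and Theorem \ref{thm:delay} give $E_i[\tau]/\log L\to1/D_i$. We use the familiar device of adding a telescoping term to the cost. Put $f(a):=\sum_{a'}\lambda_i(a')g(a,a')$ and
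\[
\tilde g(a,a'):=g(a,a')+f(a')-f(a).
\]
Replacing $g$ by $\tilde g$ changes the total cost by at most $g_{\max}$. For every $a$ we have $\tilde g(a,a)=0$ and $\sum_{a'}\lambda_i(a')\tilde g(a,a')=\bar g_i$. So, given the history at a time $n<\tau$, the mean of $\tilde g(A_n,A_{n+1})$ equals $\eta\bar g_i$ if $\theta(n)=i$, and is within $2g_{\max}$ of $\eta\bar g_i$ otherwise. Summing over $n$,
\[
\big|E_i[C-\tau]-\eta\bar g_iE_i[\tau-1]\big|
\le g_{\max}\Big(1+2\sum_{k\ne i}E_i[T_k]\Big).
\]
The right side is bounded in $L$ by Theorem \ref{thm:delay}.
\end{IEEEproof}

\subsubsection{Asymptotic optimality}
We can now prove the main theorem of \cite{VS}, with (I$'$) and (IIa) in place of (I) and (IIb).

\begin{thm}\label{thm:main}
Let $(\alpha^{(n)})_{n\ge1}$ be tolerance vectors such that $\|\alpha^{(n)}\|\to0$ and $\|\alpha^{(n)}\|/\min_k\alpha_k^{(n)}$ is bounded. Put $L_n:=1/\min_k\alpha_k^{(n)}$. Then $\pi_{SA}(L_n,\eta)\in\Pi(\alpha^{(n)})$ for all $n$ and $\eta$, and for every $i$,
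\begin{multline*}
\lim_{n\to\infty}\ \inf_{\pi\in\Pi(\alpha^{(n)})}\frac{E_i[C(\pi)]}{\log L_n}\\
=\lim_{\eta\downarrow0}\lim_{n\to\infty}
\frac{E_i[C(\pi_{SA}(L_n,\eta))]}{\log L_n}=\frac1{D_i}.
\end{multline*}
\end{thm}

\begin{IEEEproof}
Membership follows from Proposition \ref{prop:error}, and the value of the iterated limit from Proposition \ref{prop:cost}. Together they show that the upper limit of the normalized infimum is at most $1/D_i$. Since $\log L_n-|\log\|\alpha^{(n)}\||$ is bounded, Proposition \ref{prop:lower} shows that its lower limit is at least $1/D_i$.
\end{IEEEproof}

\subsection{Discussion on the Assumptions}

In \cite{VS}, Assumption (IIb) gives every ratio $Z_{ij}$ a positive drift under $H_i$, whichever hypothesis leads. The count needs positive drift only when the leader is $i$ or $j$, and this is automatic by $D_i>0$ and \eqref{eq:self}. Second moments are unnecessary because the count uses only lower bounds on $Z_{ij}$, and these come from the fact that a likelihood ratio has mean one.

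The case $\eta=1$ of Theorem \ref{thm:delay} gives the optimality of {\it Procedure A} under (IIa), which was conjectured in \cite{VS}. We claim no priority for this consequence: with finite second moments, it is the unit-cost case of \cite[Th.~2]{VCG}. Earlier, Nitinawarat et al.\ \cite{NAV} worked under (IIa) by adding forced exploration, and Cohen and Zhao \cite{CZ} treated the unmodified procedure in an anomaly detection model.

\section{Conclusion}

Seen at its redraw times, {\it Sluggish Procedure A} samples as Chernoff's procedure would if each observation were a block of geometric length. One maximal inequality limits how many of these blocks each hypothesis can lead. This proves the theorem of Vaidhiyan and Sundaresan under weaker assumptions, and shows that the exact growth rate of the cost at a fixed $\eta$ is $(1+\eta\bar g_i)/D_i$.

\appendices

\section{Log-likelihood ratios at the redraw times}\label{app:llr}

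Fix $i$ and $\eta$, and work under $P_i$. Let the sampling rule run on past $\tau$ forever; the resulting process does not depend on $L$. Let $t_1<t_2<\cdots$ be the times $n\ge1$ with $U_{n+1}=1$, and put $\theta_m:=\theta(t_m)$. Let $\mathcal G_m$ be the history just before $A_{t_m+1}$ is drawn. It includes $t_m$ and $\theta_m$.

Given $\mathcal G_m$, and on $\{\theta_m=k\}$, the block of times $t_m+1,\dots,t_{m+1}$ has a simple law. One action $a$ is drawn from $\lambda_k$. The length is an independent geometric variable of mean $1/\eta$. Given both, the observations are i.i.d.\ with density $q_i^a$. Hence, for $j\ne i$, the conditional law of $Z_{ij}(t_{m+1})-Z_{ij}(t_m)$ depends only on $j$ and $k$. A variable $Y_{jk}$ with this law is integrable, and conditioning on the action and the length gives
\[
E[Y_{jk}]=D_{ij}(\lambda_k)/\eta,\qquad E[e^{-Y_{jk}}]=1 .
\]

For $0<s<1$, define the {\it credit} that such a block earns against $H_j$ by
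\[
r_{jk}:=-\frac1s\log E[e^{-sY_{jk}}].
\]
This is a R\'enyi divergence of order $1-s$, and it has the standard properties
\begin{equation}\label{eq:credit}
r_{jk}\ge0,\qquad\lim_{s\downarrow0}r_{jk}=D_{ij}(\lambda_k)/\eta .
\end{equation}
Indeed, Jensen's inequality gives $E[e^{-sY_{jk}}]\le1$. Convexity in $s$ gives $1-e^{-y}\le(1-e^{-sy})/s\le y$, so dominated convergence yields $E[e^{-sY_{jk}}]=1-sE[Y_{jk}]+o(s)$.

The next lemma is the classical exponential martingale bound for the maximum of a random walk, applied to the blocks. It uses Ville's inequality \cite{Vil}: a nonnegative martingale $(W_m)_{m\ge1}$ satisfies $P(\sup_mW_m>y)\le E[W_1]/y$ for all $y>0$.

\begin{lemma}\label{lem:R}
For each $s\in(0,1)$ there is a random variable $R\ge0$ with $E_i[R]\le M/s$ such that
\begin{equation}\label{eq:R}
\sum_{l=1}^{m-1}r_{j\theta_l}\le Z_{ij}(t_m)+R
\quad\text{for all }m\ge1,\ j\ne i .
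\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $V_j(m):=\sum_{l=1}^{m-1}r_{j\theta_l}-Z_{ij}(t_m)$. By the definition of the credits, $(e^{sV_j(m)})_{m\ge1}$ is a $(\mathcal G_m)$-martingale. Its mean is
\[
E_i[e^{-sZ_{ij}(t_1)}]\le\big(E_i[e^{-Z_{ij}(t_1)}]\big)^s=1 .
\]
Let $R:=\max\{0,\sup_{j\ne i,\,m\ge1}V_j(m)\}$. Ville's inequality and a union bound over $j$ give $P_i(R>x)\le Me^{-sx}$ for $x>0$. Integrate over $x$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:delay}: Achievability}\label{app:delay}

Put $\rho_i:=\min_{j\ne i}r_{ji}$, and $\rho_k:=r_{kk}$ for $k\ne i$. By \eqref{eq:credit} and \eqref{eq:self}, as $s\downarrow0$,
\[
\eta\rho_i\to D_i>0,\qquad\eta\rho_k\to D_{ik}(\lambda_k)>0\quad(k\ne i).
\]
Fix any $s$ small enough that $\rho_1,\dots,\rho_M$ are all positive.

Let $N_k$ be the number of indices $m$ with $t_m<\tau$ and $\theta_m=k$. If $m$ is the $p$th such index, then, since credits are nonnegative, \eqref{eq:R} gives
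\[
(p-1)\,r_{jk}\le Z_{ij}(t_m)+R\qquad\text{for every }j\ne i .
\]
We choose $j$ according to the leader.
\begin{itemize}
\item If $k\ne i$, take $j=k$. Since $k$ leads at time $t_m$, we have $Z_{ik}(t_m)\le0$.
\item If $k=i$, take a $j\ne i$ with $Z_{ij}(t_m)<h$. There is one because the test does not stop at time $t_m$.
\end{itemize}
This bounds every possible $p$, and so
\begin{equation}\label{eq:count}
N_k\le1+\frac R{\rho_k}\quad(k\ne i),\qquad
N_i\le1+\frac{h+R}{\rho_i}.
\end{equation}

It remains to pass from blocks to observations. For every $k$,
\[
N_k=\sum_{n\ge1}1_{\{n<\tau,\ \theta(n)=k\}}\,U_{n+1},
\]
and each coin is independent of the indicator multiplying it. Thus $E_i[N_k]=\eta E_i[T_k]$ by monotone convergence. Now take expectations in \eqref{eq:count}. For $k\ne i$ we obtain a finite bound on $E_i[T_k]$ that does not involve $L$. Summing over all $k$ gives
\[
E_i[\tau]\le\frac{\log((M-1)L)}{\eta\rho_i}
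+1+\frac1\eta\sum_{k=1}^M\Big(1+\frac M{s\rho_k}\Big)<\infty .
\]
Only the first term depends on $L$. Divide by $\log L$, let $L\to\infty$, and then let $s\downarrow0$.\hfill\IEEEQEDclosed

\section{Proof of Proposition \ref{prop:error}}\label{app:error}

By Theorem \ref{thm:delay}, the test stops almost surely. For $j\ne i$ we have $Z_{ji}(\tau)\ge h$ on $\{\delta=j\}$, so \eqref{eq:change} gives
\[
P_i(\delta=j)=E_j\big[e^{-Z_{ji}(\tau)}1_{\{\delta=j\}}\big]\le\frac1{(M-1)L}.
\]
Sum over $j\ne i$.\hfill\IEEEQEDclosed

\end{document}
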